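# On the generic rank of the uniqueness matrix for large nth order tensor decompositions, with or without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition of an $n$th order tensor into $R$ rank-1 terms, with last component matrix of rank $R$, is unique if a matrix $\mathbf U^{(n-1)}$ built from $2\times2$ minors has full column rank. Stegeman stated in 2010 that this holds generically whenever a count of rows and columns allows it. That argument is incomplete, and the ranges proved since are smaller by a constant factor, even for $n=3$. We determine the generic rank of $\mathbf U^{(n-1)}$ exactly, for every $n\ge3$ and every $R$, provided that the first $n-1$ dimensions exceed a constant depending only on $n$. The constant is not computed. Any of the first $n-1$ component matrices may coincide. In this range of dimensions we thus prove Stegeman's bound, show that it is sharp for the rank test, and obtain the sharp bound for every such symmetry. The result extends to subspaces in which only some of the generic generators have rank 1.

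**Key words.** tensor decomposition, uniqueness, generic rank, Parafac, Indscal

**AMS subject classifications.** 15A69, 15A03, 14N07

## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and consider a decomposition

$$\underline{\mathbf X}=\sum_{r=1}^R \mathbf a_r^{(1)}\circ\cdots\circ\mathbf a_r^{(n)} \tag{1.1}$$

with component matrices $\mathbf A^{(k)}=[\mathbf a_1^{(k)}|\cdots|\mathbf a_R^{(k)}]$. It is called *unique* if every decomposition of $\underline{\mathbf X}$ into $R$ rank-1 terms has the same terms. The conditions of Kruskal [12] and of Sidiropoulos and Bro [14] guarantee uniqueness for $R$ of the order of the sum of the dimensions.

Much larger $R$ can be handled when $\mathbf A^{(n)}$ has rank $R$. Write $C_2(\cdot)$ for the matrix of $2\times2$ minors and $\odot$ for the Khatri–Rao product. Let $\mathbf U^{(n-1)}$ be the matrix with $\binom R2$ columns obtained by stacking

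$$C_2\Big(\bigodot_{i\le n-1,\ i\ne k}\mathbf A^{(i)}\Big)\odot C_2(\mathbf A^{(k)}),\qquad k=1,\dots,n-1. \tag{1.2}$$

If $\operatorname{rank}\mathbf A^{(n)}=R$ and $\mathbf U^{(n-1)}$ has full column rank, then (1.1) is unique [15, Corollary 4.5]. This test goes back to Jiang and Sidiropoulos [9] for $n=3$ and to De Lathauwer [5] for $n=3,4$.

Stegeman [15, Theorem 5.5] states that generic component matrices pass the test if

$$\binom R2\le \binom{I_1\cdots I_{n-1}+1}{2}-\prod_{k=1}^{n-1}\binom{I_k+1}{2}. \tag{1.3}$$

The right-hand side is a closed form of the row count in [15]: each class of quadratic monomials that agree on rank-1 tensors contributes its size minus one. The argument in [15] deletes the rows that are redundant for all data and then takes for granted that the remaining matrix generically has maximal rank. That is the assertion to be proved.

The argument of [5] rests on a lemma to which Johnston, Lovitz, and Vijayaraghavan [10, Appendix A] gave a counterexample. Another argument for $n=3$ appears in [16], but the recent literature treats even this case as open [4]. In this paper we prove (1.3) for all orders in large dimensions. We also extend it to coinciding component matrices, a case left open in [15, section 6].

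## 2. Roadmap of rank results

Put $d=n-1\ge2$. We divide the first $d$ modes into $p$ *groups*. The $d_j$ modes of group $j$ share one $I_j\times R$ component matrix, so the case without symmetry is $d_1=\dots=d_p=1$. Let

$$A_j=\mathbb F^{I_j},\qquad V=S^{d_1}A_1\otimes\cdots\otimes S^{d_p}A_p,\qquad I=\min_j I_j .$$

A *point* is a vector $x(a)=a_1^{d_1}\cdots a_p^{d_p}\in V$ with $a_j\in A_j$. Let $M=\bigotimes_jS^{2d_j}A_j\subset S^2V$ be the span of the squares of points, and define

$$N=\dim V=\prod_j\binom{I_j+d_j-1}{d_j},\qquad D=\binom{N+1}2-\prod_j\binom{I_j+2d_j-1}{2d_j}.$$

As $I\to\infty$,

$$D=\big(\tfrac12\rho^2+o(1)\big)N^2,\qquad \rho=\sqrt{1-1/F},\qquad F=\tfrac12\prod_j\binom{2d_j}{d_j}\ge2. \tag{2.1}$$

"Generic" means outside the zero set of a nonzero polynomial in the free parameters.

**Theorem 2.1.** *For every $n\ge3$ there is a constant $I_0(n)$ with the following property. For every grouping of the first $n-1$ modes, all $I_1,\dots,I_p\ge I_0(n)$, every $R$, and generic component matrices,*

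$$\operatorname{rank}\mathbf U^{(n-1)}=\min\Big\{\binom R2,\ D\Big\}.$$

*In particular, in these dimensions the rank test succeeds generically if and only if $\binom R2\le D$.*

**Theorem 2.2.** *Let $I\ge I_0(n)$ and $0\le s\le R\le N$. If $L\subset V$ is spanned by $s$ generic points and $R-s$ generic vectors, then*

$$\dim(S^2L\cap M)=\max\Big\{s,\ \binom{R+1}2-D\Big\}.$$

When this dimension equals $s$, the polynomial-time algorithm of [10] recovers the $s$ points from a basis of $L$. For $s=R$ and $\operatorname{rank}\mathbf A^{(n)}=R$, it computes the decomposition (1.1).

The closest earlier results are the following. By [10, Theorem 2], the dimension equals $s$ if $R\le D/N\approx\rho^2N/2$. For $n=3$ without symmetry, Dastidar, Weicht, and Wein [4] improved this to $R\le\frac12(I_1-1)(I_2-2)$, and conjectured that the counting bound is the true threshold. Both results hold in all dimensions. Ours needs large dimensions, and reaches the exact threshold $R\approx\rho N$.

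Generic uniqueness itself is known in the larger range $R\le N-1-\sum_j(I_j-1)$ by the generalized trisecant lemma; see [10, section 1.1]. That result does not supply an efficient test for a given decomposition.

Our proof first finds the rank up to an error $o(N^2)$. It then obtains exact statements when the number of columns differs from the dimension by $\varepsilon N^2$. Finally, it halves the dimensions repeatedly without wasting a single column. Several tools are adapted from elsewhere.

- The splitting of spaces in Lemma 4.1 is inspired by the work of He, Li, Sun, and Zhang [8] on the quantum Lovász local lemma.
- The prices in Lemma 4.3 are those of semidiscrete optimal transport [2].
- The symmetry arguments are in the spirit of Kalai [11] and of Green's restriction theorem [7].
- The halving is a relative of the Horace method [1].

Section 3 translates the problem into one about graphs. Sections 4, 5, and 6 carry out the three stages, and section 7 discusses what remains open.

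## 3. Columns as edges of a graph

Let $E=S^2V/M$, so that $\dim E=D$, and write $[u,v]$ for the class of the symmetric product of $u$ and $v$. Note that $[x,x]=0$ for every point $x$.

**Lemma 3.1.** *Let $x_r$ be the point formed from the $r$th columns of the first $d$ component matrices. The columns of $\mathbf U^{(n-1)}$ satisfy the same linear relations as the vectors $[x_r,x_{r'}]$, $r<r'$.*

*Proof.* View $S^2V$ as a space of tensors with two copies of each of the $d$ modes, and let $\mathsf s_k$ exchange the two copies of mode $k$. Write $x_r=y_r\otimes a_r$, with $a_r$ the vector in mode $k$. Then

$$(1-\mathsf s_k)(x_r\otimes x_{r'}+x_{r'}\otimes x_r)=(y_r\wedge y_{r'})\otimes(a_r\wedge a_{r'}),$$

which is column $(r,r')$ of (1.2). An element of $S^2V$ is fixed by all $\mathsf s_k$ exactly when it is symmetric in the $2d_j$ modes of each group, that is, when it lies in $M$. ∎

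Given a graph $G$, place a generic point $x_i$ at each vertex and the vector $[x_i,x_k]$ on each edge $ik$. We write $|G|$ for the number of edges and $\operatorname{rk}G$ for the dimension of their span. Let $G_k$ consist of the first $k$ edges of the list $12,13,23,14,24,34,\dots$. Our aim is to show that $G_D$ is a basis of $E$.

We often use two elementary principles. First, specializing generic data, or rescaling vectors and passing to a limit, cannot increase a rank. Second, generic ranks do not change when interchangeable generic vectors are permuted. We refer to the latter as *symmetry*.

Two vertices are *twins* if they have the same neighbors apart from each other. Symmetry has the following consequence.

> **(U)** Let $T$ be a set of twins, none adjacent to a vertex $z\notin T$. The rank gained by adding $k$ edges from $z$ to $T$ depends only on $k$. Hence it equals $\min\{k,k_0\}$ for some $k_0$.

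A graph is a *blow-up with $k$ classes* if its vertices can be divided into $k$ classes such that adjacency of distinct vertices depends only on their classes. A sequence of graphs is *tame* if, for every $\varepsilon>0$, altering a fraction at most $\varepsilon$ of the vertex pairs turns its members into blow-ups with a bounded number of classes.

A *Ferrers graph* is a bipartite graph in which the neighborhoods on one side are nested. Rounding the sizes of these neighborhoods shows that Ferrers graphs are tame.

## 4. Approximate rank

### 4.1. A single block

Take $2d$ *slots*, of which $2d_j$ belong to group $j$. A *side* is a set $\sigma$ containing $d_j$ slots of group $j$ for each $j$. The sides form $F$ complementary pairs $\{\sigma_f,\bar\sigma_f\}$, where we let $\sigma_f$ contain slot 1.

Give slot $k$ a vector space $B_k$. Put $B_\sigma=\bigotimes_{k\in\sigma}B_k$, $B=\bigotimes_kB_k$, and $\bar E=B^F/\{(u,\dots,u):u\in B\}$.

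A *block graph* has a vertex set $Z_\sigma$ for each side, and edges only between complementary sides. Each vertex of $Z_\sigma$ carries a generic product vector in $B_\sigma$. An edge between $Z_{\sigma_f}$ and $Z_{\bar\sigma_f}$ gives the tensor product of its ends in the $f$th copy of $B$, and thus a vector of $\bar E$. The *density* of a vertex set, edge set, or subspace is its size or dimension divided by the dimension of the corresponding $B_\sigma$ or $B$.

**Lemma 4.1.** *There is $\eta_0>0$ such that the following holds. Consider a tame sequence of block graphs with all $\dim B_k\to\infty$. Suppose that each $Z_\sigma$ has density within $\eta_0$ of $\rho$, and that its vertices outside a set of density $\eta_0$ are adjacent to all of $Z_{\bar\sigma}$. Then the rank is $\min\{|G|,\dim\bar E\}-o(\dim B)$.*

*Proof.* We may assume that all densities converge. Rounding affects dimensions by $o(\dim B)$ and is ignored. We start with a claim.

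*Claim.* Let $\mathcal E\subset B$ have density $\gamma$ and be spanned by the edges of a tame graph between generic vertex sets of density below 1 on sides $\sigma$ and $\bar\sigma$. Let $\nu_1,\dots,\nu_r$, $r\ge1$, be pairwise intersecting sides, each meeting both $\sigma$ and $\bar\sigma$. Let $L_i\subset B_{\nu_i}$ be spanned by generic product vectors and have density $1-\kappa_i$, with $\kappa_i>0$ and $\sum\kappa_i\le1$. Then

$$\mathcal E\cap\bigcap_i(L_i\otimes B_{\bar\nu_i})\quad\text{has density at most}\quad \max\Big\{0,\gamma-\sum_i\kappa_i\Big\}+o(1).$$

By tameness, it suffices to prove the claim for blow-ups. We may specialize the product vectors as long as each set of them stays independent, since the intersection can then only grow.

Let $r=1$. Choose slots $k\in\sigma\cap\nu_1$ and $l\in\bar\sigma\cap\nu_1$. Give each class on side $\sigma$ all standard basis vectors whose $k$th index lies in a set reserved for that class. Do the same on side $\bar\sigma$ with slot $l$. Then $\mathcal E$ is spanned by the basis vectors whose indices in slots $(k,l)$ lie in a set $\Gamma$ of density $\gamma$. Choose a set $\Gamma'$ of density $\kappa_1$ that contains $\Gamma$ or is contained in it. Let $L_1$ be spanned by the basis vectors whose indices in these slots lie outside $\Gamma'$. The bound follows.

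Let $r>1$. Choose $k\in\nu_1\cap\nu_2$ and split $B_k$ into two summands with dimensions in the ratio $\kappa_1:\kappa_2$. Let $L_1$ contain everything over the second summand, and place its other generators generically over the first. Treat $L_2$ in the opposite way. Divide every other $L_i$ and every vertex class involving slot $k$ proportionally between the summands.

The intersection splits accordingly. Over each summand, one of $L_1,L_2$ imposes no condition and the other has density $1-\kappa_1-\kappa_2$. Induction proves the claim.

Now let $\mathcal E_f\subset B$ be spanned by the edges of pair $f$. These edges are independent in $B$, so the rank in $\bar E$ equals $|G|-\dim\bigcap_f\mathcal E_f$. Let $\gamma_f$ be the density of $\mathcal E_f$ and $z_f$ that of $Z_{\bar\sigma_f}$. Split $B_1$ into $F$ summands of relative dimensions

$$\theta_f=\frac{z_f-\gamma_f}{\sum_g(z_g-\gamma_g)}=\frac1F+O(\eta_0).$$

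Use fully adjacent vertices of $Z_{\sigma_f}$ to span everything over the summands $g\ne f$. There are enough of them for small $\eta_0$, because $1-1/F=\rho^2<\rho$. Place the other vertices of $Z_{\sigma_f}$ generically over summand $f$.

Over summand $f$, the space $\mathcal E_f$ has density

$$\frac{\gamma_f-(1-\theta_f)z_f}{\theta_f}=z_f-\sum_g(z_g-\gamma_g).$$

Each other $\mathcal E_g$ has the form used in the claim, with side $\bar\sigma_g$ and $\kappa_g=1-z_g$. The sides $\bar\sigma_1,\dots,\bar\sigma_F$ are distinct $d$-subsets of a $(2d-1)$-set, which gives the required intersections. Moreover, $(F-1)(1-\rho)<F(1-\rho^2)=1$, so $\sum_{g\ne f}\kappa_g\le1$ for small $\eta_0$.

Over every summand, the claim now bounds the density of the intersection by $\max\{0,\sum_g\gamma_g-(F-1)\}+o(1)$. This proves the lemma. ∎

### 4.2. Frames

Let $J$ be a set of groups and $\delta=\sum_{j\in J}d_j$. Write $A_j=A_j'\oplus A_j''$, where $\dim A_j''=\lfloor I_j/2\rfloor$ for $j\in J$ and $A_j'=0$ otherwise. Let $V'',E'',N'',D''$ refer to the spaces $A_j''$, and let $\pi:V\to V''\subset V$ be the projection. Then

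$$E=E^\circ\oplus E'',\qquad E^\circ=\operatorname{span}[\ker\pi,V],\qquad D^\circ:=\dim E^\circ=D-D''.$$

For $J=\emptyset$ we use instead the convention $\pi=0$, $N''=D''=0$, and $E^\circ=E$.

A *frame* is a graph with three kinds of vertices.

- A *visible* vertex carries a generic point $x_i$, and $v_i=x_i$. The set of visible vertices is $P$.
- A *hidden* vertex carries a point $x_i$ that is generic subject to $a_j''=0$ for $j\in J$, and $v_i=x_i$.
- A *guest* has a visible *host* $k$. It carries a point $x_i$ that is generic subject to having the same $a''$ as its host, and $v_i=x_i-x_k$.

The vector of an edge $ik$ is $[v_i,v_k]$. Since $\pi v_i=0$ for $i\notin P$, this vector lies in $E^\circ$ unless both ends are visible.

**Definition 4.2.** Fix $J$ and $\eta>0$. A tame sequence of frames with $R$ vertices and $I\to\infty$ is *admissible* if there are vertex sets $S\subset Z_0$, with $S$ hidden and $Z_0$ free of hosts and guests, such that the following hold.

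1. No edge joins $P$ to $P\cup S$, and every other non-edge has both ends in $Z_0$.
2. The upper limits of $|Z_0|/N$, $|R-\rho N|/N$, and $\big||P|-\rho N''\big|/N$ are less than $\eta$.
3. If $\delta=0$, all vertices are hidden. If $\delta=1$, there are no guests, and at least $D/2+cN^2$ edges meet $P$ for some fixed $c>0$. If $\delta\ge2$, all hidden vertices lie in $Z_0$, and every host has $\Theta(\sqrt I)$ guests.

**Lemma 4.3.** *If $\eta$ is small enough in terms of $n$, every admissible sequence satisfies $\operatorname{rk}G=\min\{|G|,D^\circ\}-o(N^2)$.*

*Proof. Step 1: reduction to a block.* By tameness, altering few pairs inside $Z_0$ reduces us to blow-ups with a bounded number of classes. We take the classes to respect $S$, $Z_0$, and the three kinds, and we leave the $o(N)$ hosts out of them. On a subsequence, class $c$ has $(\lambda_c+o(1))N$ vertices and $2|G|/N^2\to\gamma$.

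Fix a large $\ell$ and a large even $m$. In each $A_j$ choose $\ell$ independent subspaces, called *parts*, of the form $\mathbb F^m\otimes\mathbb F^{t_j}$ with $t_j=\lfloor I_j/(\ell m)\rfloor$. Write $\mathbb F^m=B'\oplus B''$ with equal halves. For $j\in J$, arrange that $B'\otimes\mathbb F^{t_j}\subset A_j'$ and $B''\otimes\mathbb F^{t_j}\subset A_j''$, and call these parts *split*.

A *box* is a choice of $d_j$ parts in each group, and a *block* is a choice of $2d_j$ parts in each group. Put $t=\prod_jt_j^{d_j}$. The grading by parts, with any leftover coordinates as one more summand, projects $E$ onto a direct sum with one summand for each block.

Regard the parts of a block as slots, so that its boxes are the sides. The square of a point has the same component for each complementary pair of boxes. Hence the summand is $\bar E\otimes\mathbb F^{t^2}$, with all $B_k=\mathbb F^m$.

Give each box $\lambda_cm^d-O(1)$ *model vertices* of class $c$. A model vertex has one factor $u_k\in\mathbb F^m$ for each part $k$ of its box. For a hidden vertex, all factors in split parts must lie in $B'$. For a guest, this is required in one *marked* split part, and the marks are distributed evenly. Otherwise the factors are generic.

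A model vertex is realized by $t$ vertices of its class, with points $x(a)$ given by

$$a_j=\sum_{k\text{ in group }j}u_k\otimes e_{i_k},\qquad 1\le i_k\le t_j .$$

Such a point has a component in only one box, namely a fixed multiple of $\bigotimes_k(u_k\otimes e_{i_k})$.

For a guest, varying the index in the marked part gives $t_j\gg\sqrt I$ points with a common $a''$. We fill these positions with the complete guest sets of several hosts, and give those hosts the point $x(a'')$. This point does not involve the marked part, so it has no component in any box. Only $o(N)$ positions remain unfilled.

Up to $o(N^2)$ in total, each block therefore contributes $t^2$ times the rank of a block graph $\bar G$ on the model vertices. The number of blocks times $m^{2d}t^2$ is $(1-O(1/\ell)+o(1))N^2/(2F)$. As $m\to\infty$, we have $|\bar G|=(F\gamma+o(1))m^{2d}$. Since $\ell$ and $m$ are arbitrary, by (2.1) it suffices to prove

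$$\operatorname{rk}\bar G\ge\min\{|\bar G|,\ \mu\dim\bar E\}-o(m^{2d})\qquad(m\to\infty), \tag{4.1}$$

where $\mu=1$ if $\delta=0$ and $\mu=1-4^{-\delta}$ otherwise.

For $\delta=0$, this is Lemma 4.1. For $\delta\ge1$, write $\bar E=\bigoplus_b\bar E_b$, where $b\in\{0,1\}^{2\delta}$ selects $B'$ (label 0) or $B''$ (label 1) in each split slot. The spaces $\bar E_b$ have equal dimensions and are again of the form treated in Lemma 4.1.

*Step 2: the case $\delta=1$.* Put the split factor of each visible vertex in $B''$. By conditions 2 and 3, the number of edges in each of $\bar E_{01}$ and $\bar E_{10}$ exceeds its dimension, by at most $O(\eta)m^{2d}$.

On each side, move $O(\eta)m^d$ visible vertices outside $Z_0$ from $B''$ to $B'$, until this excess is $o(m^{2d})$. All other edges now lie in $\bar E_{00}$. Lemma 4.1 applies to all three summands, with $S$ omitted for $\bar E_{01}$ and $\bar E_{10}$. This gives (4.1).

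*Step 3: the case $\delta\ge2$.* We distribute the edges equally among the $\bar E_b$ with $b\ne\mathbf 1$. Give each model vertex a *home label* and a *cost* in each of its $\delta$ split slots.

Visible vertices have labels 1, hidden vertices have labels 0, and all their costs are infinite. A guest has a uniformly random label vector other than $\mathbf 1$. Its marked slot is uniformly random among the slots labeled 0 and has infinite cost. Its other costs are independent and uniform on $(0,1)$. The marked slot is then uniform over the split slots, so we can draw these data conditionally on the marks from Step 1.

Specialize a factor of cost $\omega$ to $u+\tau^\omega u^*$, with $u$ generic in the home half, $u^*$ generic in the other half, and $\tau^\infty=0$. For an edge $e$, let $\omega_e(b)$ be the total cost of the slots in which $b$ differs from the home labels of its ends. Then $\omega_e(\mathbf 1)=\infty$.

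Choose *prices* $\psi_b$, $b\ne\mathbf 1$, with sum zero. Multiply $\bar E_b$ by $\tau^{\psi_b}$, rescale the edge vectors, and let $\tau\downarrow0$. Each edge lands in the summand that minimizes $\omega_e(b)+\psi_b$.

Consider

$$\Phi(\psi)=\mathbb E\min_{b\ne\mathbf 1}\big(\omega_e(b)+\psi_b\big),$$

where the expectation uses the limiting distribution of a random edge as $m\to\infty$. Ties have probability zero. Hence $\Phi$ is differentiable, and its partial derivatives are the shares of the edges received by the summands. At a local maximum on the hyperplane $\sum\psi_b=0$, these shares are equal.

We show that there is such a maximum near 0. Let $\Phi_0$ be the same function in the ideal case: there are no hidden vertices, a fraction $2^{-\delta}$ of the vertices is visible, and only the edges between visible vertices are missing. The home label of an edge is then uniform on $b\ne\mathbf 1$, so $\Phi_0\le0$.

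Suppose that $b$ and $b'$ differ only in slot $k$, and that $b_l=0$ for a split slot $l\ne k$ lying in a common side with $k$. With positive probability, an edge with home $b$ has a guest end marked at $l$ with arbitrarily small cost at $k$. The same holds for $b'$. Thus $\Phi_0(\psi)=0$ forces $\psi_b=\psi_{b'}$.

Any two split slots lie in a common side, unless they are the two slots of a group with $d_j=1$. Since $\delta\ge2$, these moves connect every $b\ne\mathbf 1$ to $\mathbf 0$. Hence $\Phi_0(\psi)<0$ for $\psi\ne0$.

Fix a small $\zeta>0$. We have $|\Phi-\Phi_0|=O(\eta)\|\psi\|_\infty$. For small $\eta$, therefore, $\Phi<0=\Phi(0)$ on the sphere $\|\psi\|_\infty=\zeta$, and $\Phi$ has a local maximum inside it. We use these prices. By the law of large numbers, the summands receive equally many edges up to $o(m^{2d})$.

It remains to check the hypotheses of Lemma 4.1 in $\bar E_b$. Let $Z_\sigma^b$ consist of the vertices on side $\sigma$ for which $b$ minimizes their own cost plus the price, among labels agreeing with $b$ on $\bar\sigma$. Omit $S$ if $b$ is all ones on $\bar\sigma$. Every edge received by $\bar E_b$ joins two of these sets.

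A vertex whose costs all exceed $2\zeta$ keeps its home labels in every edge, and all but a fraction $O(\zeta)$ of the vertices are of this type. Thus $Z_\sigma^b$ has density $\rho+O(\eta+\zeta)$. Each of its vertices of this type outside $Z_0$ is joined in $\bar E_b$ to all of $Z_{\bar\sigma}^b$. Rounding the costs to a fine grid shows that these graphs are tame.

Choose $\zeta$, and then $\eta$, small enough in terms of $\eta_0$. Lemma 4.1 now gives (4.1). ∎

From now on, $\eta$ is fixed as in Lemma 4.3.

## 5. Exact rank with a margin

**Lemma 5.1.** *Let $\varepsilon>0$. In an admissible sequence with $|G|\le D^\circ-\varepsilon N^2$, the edges are independent for all large $I$.*

*Proof.* A *cluster* is a host together with its guests, or a single vertex that is neither. Its *head* is the host or that vertex. The points of a cluster are interchangeable.

Expand a formal combination of the symbols $[v_i,v_k]$, $i\ne k$, as $\sum c_{ik}[x_i,x_k]$, using $[x_i,x_i]=0$. This change of coordinates is invertible. The original coefficient of a pair of heads is the sum of the $c_{ik}$ between their clusters. All non-edges are pairs of heads. Hence dependencies among the edges correspond to relations $\sum c_{ik}[x_i,x_k]=0$ in which this sum vanishes for all clusters with nonadjacent heads.

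Suppose that such a relation exists along a subsequence.

*Case 1: $c_{ik}\ne0$ for some $i,k$ in different clusters.* Fix a small $w>0$. For each of the two clusters, add copies having about $wN$ vertices in total. A copy of a single vertex is a single vertex. A copy of a cluster of size $r>1$ has size $2r$. Copies inherit their kind and their membership of $S$ and $Z_0$. Two vertices are nonadjacent exactly when they are both visible or are heads whose originals are distinct and nonadjacent.

For small $w$, the new sequence is admissible and has at most $D^\circ$ edges. By Lemma 4.3, its relations form a space of dimension $o(N^2)$.

In each copy of a cluster of size $r$, set aside $r-1$ vertices and call the others *free*. Choose a free vertex $i'$ in a copy of the first cluster and a free vertex $k'$ in a copy of the second. By symmetry, there is a relation with $c_{i'k'}\ne0$ that involves no other free vertex. This gives at least $(w^2/4-o(1))N^2$ independent relations, a contradiction.

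*Case 2: all nonzero $c_{ik}$ lie within clusters.* Then $\delta\ge2$. Choose a cluster that occurs in the relation, of size $r=O(\sqrt I)$. Fix the other clusters generically, and let $\mathcal F$ be the span of their internal edges. Then $\dim\mathcal F=O(N\sqrt I)$.

Among $r$ generic points with a common $a''$, the edge between the last two depends, modulo $\mathcal F$, on the other edges. Consequently the edges among $k$ such points are spanned modulo $\mathcal F$ by those meeting the first $r-2$. Their rank modulo $\mathcal F$ is at most $kr$, and this bound persists under specialization.

Let $V'=\bigotimes_{j\in J}S^{d_j}A_j'$, with associated numbers $N',D'$. Let $M_Y$ be the span of the squares of the points $y$ formed from the groups outside $J$, with $M_Y=\mathbb F$ if there are none. Apply the bound to $N'$ points spanning $V'\otimes y$, and let $y^2$ run through a basis of $M_Y$. The resulting edges span the image of $S^2V'\otimes M_Y$ in $E$, which has dimension $D'\dim M_Y$. Thus

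$$D'\dim M_Y\le O(N\sqrt I)+O(N'\sqrt I)\dim M_Y .$$

But $D'=\Theta(N'^2)$ since $\delta\ge2$, and $N'^2\dim M_Y=\Theta(N^2)$. This is again a contradiction. ∎

**Lemma 5.2.** *Let $\varepsilon>0$. In an admissible sequence with $|G|\ge D^\circ+\varepsilon N^2$, the edges span $E^\circ$ for all large $I$.*

*Proof.* Fix a small $\xi>0$ and a constant $c_1$ that is large in terms of $n$. Reserve about $c_1\xi N$ vertices outside $Z_0$: hidden vertices if $\delta\le1$, and whole clusters of hosts and guests if $\delta\ge2$. If $\delta\ge1$, also reserve as many visible vertices outside $Z_0$ that are not hosts.

For small $\xi$, the frame $G_0$ on the other vertices is admissible and has at least $D^\circ$ edges. Fix generic data for it.

View $q\in E^*$ as a symmetric bilinear form on $V$, and define the multilinear form

$$q^\circ(e_1,\dots,e_{2d})=q\big((1-\pi)(e_1\cdots e_d),\ e_{d+1}\cdots e_{2d}\big),$$

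where each product has $d_j$ factors from $A_j$. Then $q$ vanishes on $E^\circ$ exactly when $q^\circ=0$. Let $\mathcal Q$ be the space of all $q^\circ$ for which $q$ vanishes on the edges of $G_0$. By Lemma 4.3, $\dim\mathcal Q=o(N^2)$.

For each argument in group $j$, take $\lceil\xi I_j\rceil+1$ generic vectors. They give at least $\xi^{2d}N^2$ evaluation functionals on $\mathcal Q$, which must be dependent. By symmetry, evaluation at the tuple of last vectors depends on the other evaluations. Fix all but the last vectors generically. We obtain subspaces $W_j=W_j'\oplus W_j''$ of dimension $O(\xi I_j)$ containing the fixed vectors, such that

$$\text{no nonzero form in }\mathcal Q\text{ vanishes whenever some argument lies in its }W_j. \tag{5.1}$$

Enlarge $W_j$ to $\hat W_j$ by adding $2d$ dimensions in each nonzero summand $A_j',A_j''$. Let $V_0\subset V$ be spanned by the products with a factor in some $\hat W_j$. It has dimension $O(\xi N)$, and $V_0=V_0^\circ\oplus\pi V_0$ with $V_0^\circ\subset\ker\pi$. In adapted bases, both summands are spanned by monomials.

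By polarization, a monomial $e_1\cdots e_d$ is a combination of the $2^d$ points with $a_j=\sum_{k\text{ in group }j}\pm e_k$. We can therefore specialize the reserved visible non-hosts so that their span contains $\pi V_0$. If $\delta\le1$, the reserved hidden vertices cover $V_0^\circ$ in the same way.

If $\delta\ge2$, apply $1-\pi$ to the polarization identity. This expresses the monomials of $V_0^\circ$ through guest vectors $x(a)-x(a'')$. Each such monomial has a factor in some $A_j'$, so only $O(N/I)$ different $a''$ occur. Clusters with $O(\xi N)+O(N/\sqrt I)$ guests in total suffice to cover $V_0^\circ$.

Now let $q$ vanish on all edges of the specialized frame. The reserved vertices outside $P$ are adjacent to all other vertices. Also, $[v_i,v_i]$ is zero or a multiple of the edge from $i$ to its host. Hence

$$q(V_0^\circ,V_0)=0,\qquad q(V_0^\circ,v_i)=0\ \text{ for all }i,\qquad q(V_0,v_i)=0\ \text{ for }i\notin P\cup S. \tag{5.2}$$

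Suppose that $q^\circ(e_1,\dots,e_{2d})\ne0$. Choose linear maps $\phi_j$ of $A_j$ that preserve $A_j'$ and $A_j''$, as follows. They kill $W_j$ and fix a complement of $\hat W_j$ pointwise. They send the added dimensions onto a subspace of $\hat W_j$ containing the $\hat W_j$-components of the $e_k$ in group $j$. Then every $e_k$ lies in the image of its $\phi_j$.

The induced map $\phi$ of $V$ sends points to points, commutes with $\pi$, and satisfies $(\phi-1)V\subset V_0$. Thus $\tilde q=q(\phi\,\cdot,\phi\,\cdot)$ belongs to $E^*$.

Put $u_i=\phi v_i-v_i$. Then $u_i\in V_0$, and $u_i\in V_0^\circ$ for $i\notin P$. For an edge $ik$ of $G_0$ with $k\notin P$,

$$\tilde q(v_i,v_k)=q(v_i,v_k)+q(u_i,v_k)+q(v_i+u_i,u_k)=0$$

by (5.2), because $i\in P$ implies $k\notin S$. So $\tilde q^\circ\in\mathcal Q$. This form is nonzero and vanishes whenever an argument lies in $W_j$, contradicting (5.1). Hence $q^\circ=0$, and the edges span $E^\circ$. ∎

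## 6. Generic uniqueness bounds

### 6.1. Halving without loss

Let $J\ne\emptyset$, and divide the vertices of a graph $G$ into visible vertices, hidden vertices, and guests. Assume that each guest is adjacent to its host, and that all its other neighbors are adjacent to that host too. Then $[v_i,v_k]$ lies in the span of the original edge vectors of $G$ for every edge $ik$.

Let $S$ be a set of hidden vertices. Give each vertex of $P$ weight $\omega_i=0$ and each vertex of $S$ a weight $\omega_i\in\{1,\dots,9\}$. An edge within $P\cup S$ has the sum of the weights of its ends.

Assume that the edges of weight 10 form a complete bipartite graph $S_1\times S_2$, where $S_2$ consists of twins of equal weight. Let $G_<$ be the set of edges within $P\cup S$ of weight below 10, and form the frames

$$G^+=G\setminus G_<,\qquad G^-=G^+\setminus(S_1\times S_2).$$

**Lemma 6.1.** *Suppose that $G^-$ is independent and $G^+$ spans $E^\circ$. Then there is a Ferrers graph $\Gamma\subset S_1\times S_2$ such that the graph $G''=G_<\cup\Gamma$ on $P\cup S$ satisfies*

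$$|G''|-D''=|G|-D,\qquad \operatorname{rk}G\ge D^\circ+\operatorname{rk}G'',$$

*where $\operatorname{rk}G''$ is computed with generic points of $V''$.*

*Proof.* Order $S_1\times S_2$ lexicographically, and extend $G^-$ greedily to a basis of $E^\circ$. By (U), the edges accepted at each vertex of $S_1$ lead to an initial segment of $S_2$. The rejected edges therefore form a Ferrers graph $\Gamma$, and $|G''|=|G|-D^\circ$.

Choose integers $u_i\ge0$, zero outside $S_1\cup S_2$, such that $u_i+u_k$ strictly decreases along the lexicographic order. The greedy extension is the unique extension to a basis with the largest total $u$-weight.

Choose a maximal independent subset $G_*\subset G''$, and $|G_*|$ coordinates of $E''$ on which it is independent. Form the square matrix with columns $[v_i,v_k]$ for $ik\in(G\setminus G'')\cup G_*$. Its rows are these coordinates and all coordinates of $E^\circ$. For $i\in S$, use the point with

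$$a_j=a_j'+\tau^{\omega_i}\lambda^{u_i}a_j''\qquad(j\in J).$$

The $E''$-part of a column is zero unless both ends lie in $P\cup S$. In that case it equals

$$(\tau^{\omega_i+\omega_k}\lambda^{u_i+u_k})^\delta\,[x_i'',x_k'']$$

for generic points $x_i''$ of $V''$. The $E^\circ$-part is polynomial in $\tau$. For an edge of $G^+$, its value at $\tau=0$ is the frame vector, which does not involve $\lambda$.

Expand the determinant along the $E''$-rows. The lowest possible power of $\tau$ comes from the column sets consisting of $G_*\cap G_<$ and some edges of $S_1\times S_2$. Such a set contributes to that power only if the complementary columns extend $G^-$ to a basis of $E^\circ$.

Among these sets, $G_*$ alone gives the lowest power of $\lambda$. Its coefficient is a product of two nonzero polynomials in the remaining parameters. Hence the determinant is not identically zero. ∎

### 6.2. A constant margin

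Fix $h>0$ small in terms of $\eta$, and then $\beta>0$ small in terms of $h^2$. The constants implied by $O(\cdot)$ below depend only on $n$.

Call a graph *prepared* if it has disjoint vertex sets $H,Z_1$ such that

- $hN/2\le|H|\le4hN$ and $|Z_1|\le2^{d+2}\beta N$;
- there are no edges within $H$, and all non-edges lie within $H\cup Z_1$;
- the non-edges form the union of a blow-up with at most six classes and a Ferrers graph.

Sequences of prepared graphs are tame. The missing edges within $H$ supply the slack needed to halve a group with $d_j=1$.

**Lemma 6.2.** *There are positive integers $I_*$ and $C$ such that, whenever $I\ge I_*$, every prepared graph with $D-C$ edges is independent and every prepared graph with $D+C$ edges spans $E$.*

*Proof.* Let $I_*$ be large, let $D_*$ be the value of $D$ when all $I_j=I_*$, and put $C=\lfloor\beta D_*\rfloor$. A prepared graph with $D\pm C$ edges has $R$ vertices, where

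$$R^2=2D+|H|^2+O(\beta)N^2. \tag{6.1}$$

We use Lemmas 5.1 and 5.2 uniformly in the dimensions and the graph. This is legitimate because failures for arbitrarily large $I_*$ would form an admissible sequence contradicting them.

If all $I_j<2I_*$, then $C\ge\varepsilon N^2$ with $\varepsilon>0$ independent of $I_*$. The two lemmas with $J=\emptyset$ give the result.

Otherwise, we use induction on $\sum_jI_j$. Choose $j$ with $I_j\ge2I_*$ and take $J=\{j\}$. Put

$$\theta=\tfrac32\,2^{-\delta}\ \text{ if }|H|\le2hN,\qquad \theta=\tfrac12\,2^{-\delta}\ \text{ otherwise}.$$

Choose disjoint sets $S_1,S_2$ of size $\lfloor\beta N\rfloor$ outside $H\cup Z_1$, with weights 4 and 6. Let $S=S_1\cup S_2$ and $Z_0=H\cup Z_1\cup S$.

Put $\lfloor\theta|H|\rfloor$ vertices of $H$ in $P$. Add vertices outside $Z_0$ to $P$, one at a time, until

$$|G^\pm|=D^\circ\pm\tfrac12\beta^2N^2+O(N). \tag{6.2}$$

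This is possible because each addition changes both counts by $O(N)$. Counting $G_<$ gives

$$|P|^2=2D''+\theta^2|H|^2+O(\beta)N^2. \tag{6.3}$$

If $\delta\ge2$, let $Z_0\setminus P$ be hidden. Make the remaining vertices outside $P$ guests, in sets of size $\Theta(\sqrt I)$ with distinct hosts in $P\setminus H$.

If $\delta=1$, let all vertices outside $P$ be hidden. Here $\theta(1-\theta)=3/16$, and (6.1) and (6.3) give $|P|-R/2=O(h^2)N$. The number of edges of $G^\pm$ meeting $P$ is therefore

$$|P|(R-|P|)-\theta(1-\theta)|H|^2+O(\beta)N^2=\frac D2+\frac{|H|^2}{16}+O(h^4+\beta)N^2.$$

By the choice of $h$ and $\beta$, this is at least $D/2+h^2N^2/100$.

In both cases the frames $G^\pm$ satisfy Definition 4.2. By (6.2) and section 5, Lemma 6.1 applies. The graph $G''$ has $D''\pm C$ edges. Its non-edges are the pairs within $H\cap P$, the pairs within $S_2$, and the complement of $\Gamma$ in $S_1\times S_2$.

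Since $N''=(2^{-\delta}+o(1))N$, we have $|S|\le2^{d+2}\beta N''$, and $|H\cap P|/N''$ lies in $[3h/4,3h]$ up to $o(1)$. Hence $G''$ is prepared. The induction hypothesis and Lemma 6.1 complete the proof. ∎

### 6.3. Removing the margin

*Proof of Theorems 2.1 and 2.2.* Let $I$ be large in terms of $I_*$ and $C$. The graph $G=G_D$ is a complete graph together with one further vertex $v$, joined to some of its vertices. Let $J$ contain all groups, so that $\delta=d\ge2$. Inside the complete graph, let $S$ be the disjoint union of the following sets.

| Set | $T_2$ | $S_1$ | $S_2$ | $H$ | $\{z\}$ |
|---|---|---|---|---|---|
| Size | $C$ | $\lfloor\beta N\rfloor$ | $\lfloor\beta N\rfloor$ | $\lfloor hN''\rfloor$ | 1 |
| Weight | 2 | 4 | 6 | 7 | 9 |

The edges of weight 10 are exactly $S_1\times S_2$. Choose $P$ among the other vertices of the complete graph so that (6.2) holds. Then $|P|=\rho N''+O(h)N$. Let $S\cup\{v\}$ be hidden, and make the remaining vertices guests as before.

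Up to isomorphism, we are free to choose the neighbors of $v$. We include all of $P$ before any guest, and either all or none of $S_2$. The assumptions of section 6.1 then hold.

Joining $v$ to every vertex in $G^-$, or deleting $v$ from $G^+$, changes $O(N)$ edges and gives an admissible frame. By section 5, $G^-$ is independent and $G^+$ spans $E^\circ$. Lemma 6.1 yields a graph $G''$ with exactly $D''$ edges.

In $G''$, the vertices of $P$ are adjacent to all others, and those of $T_2$ are adjacent to all others except $z$. Choose $T_1\subset P$ with $|T_1|=C$. Deleting the edges $\{z\}\times T_1$ gives a prepared graph with $D''-C$ edges. Adding the edges $\{z\}\times T_2$ to $G''$ gives a prepared graph with $D''+C$ edges. By Lemma 6.2, the first is independent and the second spans $E''$.

In the first graph, $T_1\cup T_2$ is a set of twins, and the $2C$ edges joining it to $z$ raise the rank by $C$. By (U), any $C$ of them do so. Hence $\operatorname{rk}G''=D''$, and Lemma 6.1 gives $\operatorname{rk}G_D=D$.

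Since the graphs $G_k$ are nested, $\operatorname{rk}G_k=\min\{k,D\}$ for every $k$. There are finitely many groupings for each $n$, so one constant $I_0(n)$ serves them all. Taking $k=\binom R2$ and using Lemma 3.1 proves Theorem 2.1.

For Theorem 2.2, put $k=\binom{R+1}2-s$. The map $S^2L\to E$ kills the squares of the $s$ points, so its rank is at most $\min\{k,D\}$. Specialize the other generators to $x_i+\tau x_{R+1}$, $s<i\le R$. Their squares map to $2\tau[x_i,x_{R+1}]$. After rescaling, the limit $\tau\to0$ gives the edges of a graph isomorphic to $G_k$. The rank therefore equals $\min\{k,D\}$, and the kernel has the stated dimension. ∎

### 6.4. Examples

Throughout this subsection, $I\ge I_0(n)$.

*No symmetry.* Here $D$ is the right-hand side of (1.3). Thus (1.3) is necessary and sufficient for generic success of the test.

*Symmetric slices.* For $n=3$ and $\mathbf A^{(1)}=\mathbf A^{(2)}$, the test succeeds generically if and only if

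$$\frac{R(R-1)}2\le\frac{I^2(I^2-1)}{12}.$$

The right-hand side equals the expression conjectured by Stegeman, Ten Berge, and De Lathauwer [16]; see [15, (6.1)].

Table 1 compares the ranges as $I\to\infty$.

**Table 1.** *Limit of $R/N$ up to which generic full column rank is proved.*

| $n$ | $(d_1,\dots,d_p)$ | From [10] | From [4] | Theorem 2.1 (sharp) |
|---|---|---|---|---|
| 3 | $(1,1)$ | 0.250 | 0.500 | 0.707 |
| 3 | $(2)$ | 0.333 | | 0.816 |
| 4 | $(1,1,1)$ | 0.375 | | 0.866 |
| 4 | $(3)$ | 0.450 | | 0.949 |
| 5 | $(1,1,1,1)$ | 0.438 | | 0.935 |

The case $p=1$, $s=0$ of Theorem 2.2 has a consequence for polynomials.

**Corollary 6.3.** *Let $d\ge2$, $I\ge I_0(d+1)$, and $k\le N=\binom{I+d-1}{d}$. In degree $2d$, the ideal generated by $k$ generic forms of degree $d$ in $I$ variables has dimension*

$$\min\Big\{kN-\binom k2,\ \binom{I+2d-1}{2d}\Big\}.$$

*Proof.* The forms span $L^\perp$ for a generic $L\subset V$ of dimension $R=N-k$. The degree $2d$ part of the ideal is the image of $(S^2L)^\perp$ in $M^*$. Its codimension is therefore $\dim(S^2L\cap M)$. Apply Theorem 2.2 and the identity $\binom{N+1}2-\binom{R+1}2=kN-\binom k2$. ∎

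This is the value predicted by Fröberg's conjecture [6]. Boij, Dannetun, and Lundqvist [3] proved the conjecture up to degree $2d-1$ in sufficiently many variables. By Terracini's lemma, Corollary 6.3 also shows that, for $I\ge I_0(d+1)$, a generic complex form of degree $2d$ is a sum of the expected number of squares; see [13] for this problem.

## 7. Discussion

For every order and every pattern of coinciding matrices among the first $n-1$, we have shown that a count of rows and columns determines the generic rank of $\mathbf U^{(n-1)}$ once all the dimensions involved are large. No relation between these dimensions is required.

The proof gives no practical value of $I_0(n)$. It also leaves (1.3) open in general when one of the dimensions is small, since Lemma 4.1 divides the spaces in prescribed proportions. The computations in [4, 15] suggest that, at least without symmetry, no lower bound on the dimensions is needed.

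## References

[1] J. Alexander and A. Hirschowitz, *Polynomial interpolation in several variables*, J. Algebraic Geom., 4 (1995), pp. 201–222.

[2] F. Aurenhammer, F. Hoffmann, and B. Aronov, *Minkowski-type theorems and least-squares clustering*, Algorithmica, 20 (1998), pp. 61–76.

[3] M. Boij, E. Dannetun, and S. Lundqvist, *Independence of generic forms and the Fröberg conjecture*, arXiv:2605.03872, 2026.

[4] J. Dastidar, T. Weicht, and A. S. Wein, *Improving the threshold for finding rank-1 matrices in a subspace*, arXiv:2504.17947, 2025.

[5] L. De Lathauwer, *A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 642–666.

[6] R. Fröberg, *An inequality for Hilbert series of graded algebras*, Math. Scand., 56 (1985), pp. 117–144.

[7] M. Green, *Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann*, in Algebraic Curves and Projective Geometry, Lecture Notes in Math. 1389, Springer, 1989, pp. 76–86.

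[8] K. He, Q. Li, X. Sun, and J. Zhang, *Quantum Lovász local lemma: Shearer's bound is tight*, in Proc. STOC 2019; arXiv:1804.07055.

[9] T. Jiang and N. D. Sidiropoulos, *Kruskal's permutation lemma and the identification of Candecomp/Parafac and bilinear models with constant modulus constraints*, IEEE Trans. Signal Process., 52 (2004), pp. 2625–2636.

[10] N. Johnston, B. Lovitz, and A. Vijayaraghavan, *Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond*, in Proc. FOCS 2023; arXiv:2212.03851.

[11] G. Kalai, *Symmetric matroids*, J. Combin. Theory Ser. B, 50 (1990), pp. 54–64.

[12] J. B. Kruskal, *Three-way arrays: Rank and uniqueness of trilinear decompositions, with applications to arithmetic complexity and statistics*, Linear Algebra Appl., 18 (1977), pp. 95–138.

[13] S. Lundqvist, A. Oneto, B. Reznick, and B. Shapiro, *On generic and maximal k-ranks of binary forms*, arXiv:1711.05014, 2017.

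[14] N. D. Sidiropoulos and R. Bro, *On the uniqueness of multilinear decomposition of N-way arrays*, J. Chemometrics, 14 (2000), pp. 229–239.

[15] A. Stegeman, *On uniqueness of the nth order tensor decomposition into rank-1 terms with linear independence in one mode*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2498–2516.

[16] A. Stegeman, J. M. F. Ten Berge, and L. De Lathauwer, *Sufficient conditions for uniqueness in Candecomp/Parafac and Indscal with random component matrices*, Psychometrika, 71 (2006), pp. 219–229.
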